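# The Exact Error of the Certainty Factor Model for Tree-Shaped Sets of Production Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The certainty factor model defines its measures of uncertainty by probabilities, but computes them with combination functions. Van der Gaag showed that the computed and the defined values may differ, and left the size of the difference open. We determine it for tree-shaped rule sets of any depth, with conjunctions and disjunctions in the premises. The rules may carry any factors other than 0 and ±1, and each finding enters through a rule of its own.

If there are at least two rules and only their factors are given, the actual certainty factor of the goal can be any number in $[-1,1]$. If we also assume conditional independence along the tree and maximum correlation within each premise, its possible values form an interval. We give a recursion for the exact end points, both for a given and for an unknown prior probability of the goal. The recursion takes a linear number of arithmetic operations when no premise repeats a condition. Under the same two assumptions we characterise the rule sets on which the model is always exact.

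## 1. INTRODUCTION

Shortliffe and Buchanan [1] defined the certainty factor of a hypothesis as a normalised change in its probability. Since the probabilities are seldom available, their MYCIN system computes a substitute from the certainty factors of the production rules alone.

Van der Gaag [2] formalised this computation for entire derivations. Her Theorems 4.1 and 5.1 state that the computed measures are not restrictions of the probabilistic ones. She gives sufficient conditions for some single steps to be correct. She finds no such conditions for composite premises, and her conclusion lists the size of the error as a matter not investigated. In this paper we replace these two theorems, for tree-shaped rule sets, by a determination of the range of values that the probabilistic measure can have.

Several other authors have compared the model with probability theory. Adams [3] and Schocken [4] relate the combination of co-concluding rules to independence assumptions. Heckerman [5] redefines certainty factors through likelihood ratios. His reading requires a tree and conditional independence, and excludes the model's functions for composite premises. Wise and Henrion [6] associate those functions with maximum correlation, and Wise [7] studies the bias of single steps and measures errors experimentally. Lucas [8] and, recently, Tammet, Järv and Draheim [9] describe probabilistic mechanisms that reproduce particular combination functions. Fagiuoli and Zaffalon [10] compute exact posterior bounds in binary polytrees whose conditional probabilities vary in separate intervals. Their setting differs from ours, because a certainty factor ties a conditional probability to an unknown marginal one. To our knowledge the exact range under the original definition has not been determined before.

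We keep the original definition and consider three questions.

1. *What do the certainty factors of the rules imply by themselves?* For a tree with two or more rules, they imply nothing about the certainty factor of the goal (Theorem 5.1).
2. *What do they imply under conditional independence and maximum correlation,* the two assumptions connected with the model in [5] and [6]? Theorem 4.1, our main result, gives the exact range.
3. *Where does the computed value lie in relation to that range?* Theorems 5.2 and 5.3 address this.

Section 5.3 also corrects Theorem 5.2 of [2], which identifies the MYCIN and EMYCIN computations.

## 2. SOME ELEMENTARY PROBABILITY THEORY

Sample spaces are finite, and $\bar h$ is the complement of $h$. Throughout, $0<p<1$ and $q=1-p$.

**DEFINITION 2.1.** For events $h,v$ with $P(h)=p$ and $P(v)>0$, let
$$
cf(h,v)=\begin{cases}(P(h\mid v)-p)/q&\text{if }P(h\mid v)\ge p,\\ (P(h\mid v)-p)/p&\text{otherwise.}\end{cases}
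$$

Note that $cf(\bar h,v)=-cf(h,v)$. The measures of belief and disbelief are $\max\{0,cf\}$ and $\max\{0,-cf\}$, so their ranges follow from the range of $cf$.

**DEFINITION 2.2.** Let $t(x)=|x|/(1-|x|)$. The increasing homeomorphism $\Lambda_p:[-1,1]\to[0,\infty]$ is given by
$$
\Lambda_p(x)=1+t(x)/p\quad(x\ge0),\qquad \Lambda_p(x)=\bigl(1+t(x)/q\bigr)^{-1}\quad(x\le0).
$$
For numbers $x_1,\dots,x_m$ that do not include both $1$ and $-1$, let
$$
J_p(x_1,\dots,x_m)=\Lambda_p^{-1}\Bigl(\prod_i\Lambda_p(x_i)\Bigr).
$$

The value $\Lambda_p(x)$ is non-increasing in $p$, and $\Lambda_q(-x)=1/\Lambda_p(x)$. The operation $J_p$ is associative, continuous and non-decreasing in each argument. It satisfies $J_q(-x_1,\dots,-x_m)=-J_p(x_1,\dots,x_m)$.

**PROPOSITION 2.1.** *If $P(h)=p$ and $P(v)>0$, then $P(v\mid h)/P(v\mid\bar h)=\Lambda_p(cf(h,v))$.*

PROOF. Let $x=cf(h,v)\ge0$. Then $P(h\mid v)=p+xq$ and $P(\bar h\mid v)=(1-x)q$. By Bayes' Theorem the ratio is $(p+xq)/(p(1-x))=1+t(x)/p$. For $x\le0$, interchange $h$ and $\bar h$. ∎

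So $J_p$ is the usual multiplication of likelihood ratios, written on the scale of certainty factors.

We also use Chebyshev's integral inequality: on an interval, the mean of a product of non-negative non-increasing functions is at least the product of their means.

## 3. A FORMAL DESCRIPTION OF THE PROBLEM

### 3.1. Preliminaries

A production rule $R$ has the form $e\to h$ and carries a factor $c_R$. Its conclusion $h$ is an atomic proposition. Its premise is
$$
e=\bigwedge_{C\in\mathcal C}\ \bigvee_{i\in C}a_i ,
$$
where $\mathcal C$ is a non-empty family of non-empty index sets, the *clauses*. The atoms $a_i$ occurring in $e$ are the *conditions* of the rule.

**DEFINITION 3.1.** A *tree-shaped rule set* is a finite set of rules with $0<|c_R|<1$, whose atoms are divided into *findings* and *hypotheses*, such that:

1. every hypothesis is the conclusion of some rule, and no finding is;
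2. one hypothesis $g$, the *goal*, is a condition of no rule, every other atom is a condition of exactly one rule, and there are no cycles;
3. a finding is the entire premise of its rule.

From now on such a rule set is fixed. The user's knowledge $u$ is the intersection of all findings. An uncertain datum $a$ is represented by a rule $f\to a$, where the finding $f$ is the user's report about $a$.

Let $D$ be the derivation of $g$ that applies all rules. In [2] its *actual certainty factor* is $cf(g,u\cap\iota(D))$, where $\iota(D)$ is a set associated with the derivation. A rule applied to a finding $f$ receives the set $f$. Applying a further rule can only enlarge the set, and the other compositions take unions or intersections. Hence $u\subseteq\iota(D)$, and the quantity studied in [2] is
$$
CF=CF(g\dashv u,D)=cf(g,u).
$$

### 3.2. The Approximation Functions

The EMYCIN approximation $\overline{CF}$ assigns $1$ to each finding. It evaluates a premise with minimum for conjunction and maximum for disjunction. To a rule it assigns $c_R\max\{0,\overline{CF}(e)\}$. The values of co-concluding rules are combined by multiplication on the scale
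$$
\mu(x)=1/(1-x)\quad(x\ge0),\qquad \mu(x)=1+x\quad(x\le0).
$$
This is a known restatement of the usual three-case formula [5], [9]. For $x,y\ge0$ it gives $x+y-xy$. Without an argument, $\overline{CF}$ denotes the value at the goal. The MYCIN approximation $CF'$ is treated in Section 5.3.

### 3.3. Interpretations

We write $[a]$ for the truth value of $a$, regarded as a random variable.

**DEFINITION 3.2.** An *interpretation* is a probability function under which all atoms have probability in $(0,1)$, all premises and $u$ have positive probability, and $cf(h,e)=c_R$ for every rule $R:e\to h$. It is *regular* if it also has the following two properties.

**(R1)** *Conditional independence.* The joint distribution of the atoms is
$$
P([g])\prod_{R:\,e\to h}P([e]\mid[h])\;P([a_1],\dots,[a_k]\mid[e]),
$$
where $a_1,\dots,a_k$ are the conditions of $R$.

**(R2)** *Maximum correlation.* Any two conditions $a,b$ of the same rule satisfy $P(a\cap b)=\min\{P(a),P(b)\}$.

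Property (R2) is vacuous when every rule has a single condition.

We regard atoms, premises and rules as the *nodes* of a tree with $g$ at the top. For a node $v$, let $u_v$ be the intersection of the findings at or below $v$. Summation in (R1) shows that $u_e$ and $h$ are independent given $[e]$. It also gives the standard recursions for likelihoods in a tree [11]:
$$
\begin{aligned}
P(u_h\mid[h])&=\prod_{R\text{ concluding }h}P(u_R\mid[h]),\\
P(u_R\mid[h])&=\sum_{[e]}P([e]\mid[h])\,P(u_e\mid[e]),\\
P(u_e\mid[a_1],\dots,[a_k])&=\prod_iP(u_{a_i}\mid[a_i]).
\end{aligned}\tag{3.1}
$$

Put $r(c,p)=p/(p+cq)$ for $c>0$, and $r(c,p)=r(-c,q)$ for $c<0$.

**PROPOSITION 3.1.** *Numbers $p_a\in(0,1)$, one for each atom, are the priors of a regular interpretation if and only if every rule $R:e\to h$ satisfies*
$$
p_e:=\min_{C\in\mathcal C}\max_{i\in C}p_{a_i}\ \le\ r(c_R,p_h).\tag{3.2}
$$
*The priors determine the joint distribution of the atoms, which depends continuously on them.*

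PROOF. By (R2), the conditions of a rule are distributed like the intervals $(0,p_{a_i}]$ under the uniform distribution on $(0,1]$. The premise then corresponds to $(0,p_e]$.

Let $c=c_R>0$ and $p=p_h$. The equation $cf(h,e)=c$ forces the probabilities of $e\cap h$, $e\cap\bar h$, $\bar e\cap h$ and $\bar e\cap\bar h$ to be
$$
p_e(p+cq),\qquad p_e(1-c)q,\qquad p-p_e(p+cq),\qquad q-p_e(1-c)q.\tag{3.3}
$$
The third is non-negative exactly when (3.2) holds, and the others are positive. For $c<0$, interchange $h$ and $\bar h$. So (3.2) is necessary, and every factor in (R1) is a continuous function of the priors.

Conversely, assume (3.2) and draw truth values from the top down. Draw $[g]$ with prior $p_g$. Given $[h]$, draw the value of each of its premises independently according to (3.3). Given $[e]$, draw the conditions from their nested distribution conditioned on $[e]$. By induction all these distributions are marginals of the result, so (R1), (R2) and the rule equations hold.

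For a rule $f\to h$ with $f$ a finding, both $P(f\mid h)$ and $P(f\mid\bar h)$ are positive by (3.3). By (3.1) all likelihoods higher in the tree are positive too. In particular $P(u)>0$. ∎

For a node $v$ let $x_v=cf(v,u_v)$, where a rule in the first argument stands for its conclusion. Thus $x_g=CF$. By (3.1), $x_v$ is a function of the prior of $v$ and the priors below $v$.

**DEFINITION 3.3.** Let $S_v(p)$ be the set of values of $x_v$ when $v$ has prior $p$ and (3.2) holds for the rules at or below $v$. Put
$$
L_v(p)=\inf S_v(p),\quad U_v(p)=\sup S_v(p),\quad L_v^*=\inf_pL_v(p),\quad U_v^*=\sup_pU_v(p).
$$
The node is *monotone* if $L_v$ and $U_v$ are non-increasing. In that case $L_v^*=\lim_{p\to1}L_v(p)$ and $U_v^*=\lim_{p\to0}U_v(p)$.

Each $S_v(p)$ is non-empty, since (3.2) can be met from the top down by choosing small priors. For a finding, and for the premise it forms, $S_v(p)=\{1\}$. For all other nodes $S_v(p)\subseteq(-1,1)$, because the likelihoods are positive.

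**PROPOSITION 3.2.** *Each $S_g(p)$ is an interval, and so is $\bigcup_pS_g(p)$.*

PROOF. Let $\theta_a=\ln(p_a/(1-p_a))$. For a condition $a$ of $R:e\to h$ put $\eta_a=\theta_a-\operatorname{sgn}(c_R)\theta_h$. In the coordinates $(\theta_g,\eta)$, inequality (3.2) reads
$$
\min_C\max_{i\in C}\eta_{a_i}\le-\ln|c_R|.
$$
It does not involve $\theta_g$, and it is preserved when coordinates of $\eta$ decrease. Any two admissible vectors $\eta$ are therefore joined by a path through their coordinatewise minimum. The result follows from the continuity of $CF$ in the priors. ∎

## 4. AN ANALYSIS OF THE RANGE OF THE ACTUAL CERTAINTY FACTOR

We now determine $L_v$ and $U_v$ for each kind of node. The priors at different levels constrain each other through (3.2), so bounds that are sharp for single steps need not be sharp together. For this reason we keep the prior as an argument, and show that monotonicity passes from each level to the next.

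### 4.1. Co-concluding Production Rules

**DEFINITION 4.1.** For $x_1,\dots,x_m\in[-1,1)$ let $z=\prod_{x_i\ge0}(1-x_i)$, and
$$
F^-(x_1,\dots,x_m)=\begin{cases}
1-z&\text{if no }x_i\text{ is negative},\\[2pt]
-\dfrac{yz}{1-y+yz}&\text{if exactly one is negative, with value }-y,\\[6pt]
-1&\text{if two or more are negative.}
\end{cases}
$$
For arguments in $(-1,1]$ let $F^+(x_1,\dots,x_m)=-F^-(-x_1,\dots,-x_m)$.

**LEMMA 4.1.** *Let $x_i:(0,1)\to[-1,1)$ be non-increasing, with limits $x_i^*$ at $1$. Then $J_p(x_1(p),\dots,x_m(p))$ is non-increasing in $p$, and tends to $F^-(x_1^*,\dots,x_m^*)$ as $p\to1$. The same holds for non-increasing functions into $(-1,1]$, with $F^+$ and limits at $0$. The functions $F^\pm$ are non-decreasing in each argument.*

PROOF. Since $J_p$ is associative and non-decreasing in its arguments, it suffices to prove monotonicity in $p$ for two constants $x,y$. An argument $-1$ gives the constant value $-1$. Otherwise put $a=t(x)$, $b=t(y)$ and $J=J_p(x,y)$.

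- If $x,y\ge0$, then $J\ge0$ and $t(J)=a+b+ab/p$.
- If $x,y\le0$, then $J\le0$ and $t(J)=a+b+ab/q$.
- If $x\ge0\ge y$, then $J=(a-bp/q)/(1+a+b)$ as long as $aq\ge bp$. For larger $p$ we have $J=(aq/p-b)/(1+a+b)<0$.

In each case $J$ is non-increasing in $p$.

Now put $\rho=\prod_i\Lambda_p(x_i(p))$ and $J=\Lambda_p^{-1}(\rho)$, and let $p\to1$. If $x_i^*\ge0$, then $\Lambda_p(x_i(p))\to1/(1-x_i^*)$. If $x_i^*=-y<0$, then $\Lambda_p(x_i(p))/q\to(1-y)/y$.

With no negative limit we get $1-J=1/(q+p\rho)\to z$. Otherwise $\rho\to0$, so that eventually
$$
J=\frac{o}{p(1+o)}-1,\qquad\text{where }o=p\rho/q.
$$
Here $o\to(1-y)/(yz)$ if one limit is negative, and $o\to0$ if several are. This gives $F^-$ in all cases.

The second statement follows from the symmetry of $J_p$. The last follows by taking constant functions $x_i$ and passing to the limit. ∎

**PROPOSITION 4.1.** *Let $R_1,\dots,R_m$ be the rules concluding $h$, and suppose that they are monotone. Then $h$ is monotone, and*
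$$
\begin{aligned}
L_h(p)&=J_p(L_{R_1}(p),\dots,L_{R_m}(p)),& L_h^*&=F^-(L^*_{R_1},\dots,L^*_{R_m}),\\
U_h(p)&=J_p(U_{R_1}(p),\dots,U_{R_m}(p)),& U_h^*&=F^+(U^*_{R_1},\dots,U^*_{R_m}).
\end{aligned}
$$

PROOF. By (3.1) and Proposition 2.1, $x_h=J_p(x_{R_1},\dots,x_{R_m})$. The constraints (3.2) in different branches share only the prior $p$. So the $x_{R_j}$ range independently over the sets $S_{R_j}(p)$. Continuity and monotonicity of $J_p$ give the formulas on the left. Lemma 4.1 gives the rest. ∎

For one confirming value $x$ and one disconfirming value $-y$, the limits are
$$
F^-=-\frac{y(1-x)}{1-xy},\qquad F^+=\frac{x(1-y)}{1-xy}.
$$
Their absolute values are the degrees of belief that Dempster's rule [12] assigns to $\bar h$ and $h$. A related link between that rule and Bayesian combination with a prior is due to Fixsen and Mahler [13].

### 4.2. Propagating Uncertain Evidence

**PROPOSITION 4.2.** *Let $R:e\to h$ have factor $c$, and suppose that $e$ is monotone. Put*
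$$
\ell=L_e(r(c,p)),\qquad \alpha=\min\{\ell,|c|\ell\},\qquad\beta=|c|\max\{0,U_e^*\}.
$$
*Then $(L_R(p),U_R(p))$ equals $(\alpha,\beta)$ if $c>0$, and $(-\beta,-\alpha)$ if $c<0$. The node $R$ is monotone, and $(L_R^*,U_R^*)$ is given by the same formulas with $\ell=L_e^*$.*

PROOF. Interchanging $h$ and $\bar h$ reduces the case $c<0$ to the case $c>0$, which we now assume. Since $u_e$ and $h$ are independent given $[e]$, we have the familiar screening-off identity (compare [14])
$$
P(h\mid u_e)-p=\bigl(P(e\mid u_e)-p_e\bigr)\bigl(P(h\mid e)-P(h\mid\bar e)\bigr).
$$
By (3.3), the last factor is $cq/(1-p_e)$. Hence
$$
x_R=\begin{cases}c\,x_e&\text{if }x_e\ge0,\\ \kappa\,x_e&\text{if }x_e\le0,\end{cases}
\qquad\text{where }\kappa=\frac{c\,q\,p_e}{p\,(1-p_e)}.
$$
Constraint (3.2) says exactly that $\kappa\le1$, with equality at $p_e=r(c,p)$.

It follows that $x_R\ge\min\{x_e,cx_e\}$. Monotonicity of $e$ gives $x_e\ge L_e(p_e)\ge\ell$, so $x_R\ge\alpha$. This bound is approached by taking $p_e=r(c,p)$ and $x_e\to\ell$.

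In the other direction, $x_R\le c\max\{0,x_e\}\le\beta$. Let $p_e\to0$. If $U_e^*>0$, we can choose $x_e\to U_e^*$, and then $x_R\to\beta$. If $U_e^*\le0$, then $|x_R|\le\kappa\to0=\beta$.

Finally, $r(c,p)$ increases to $1$ as $p\to1$. This gives monotonicity and the starred formulas. ∎

### 4.3. Composite Premises

Let $e$ have clause family $\mathcal C$ and conditions $a_1,\dots,a_k$ that are hypotheses. We write $L_i$ for $L_{a_i}$, and similarly for the other symbols. Let $\mathcal T$ be the family of subsets of $\{1,\dots,k\}$ that meet every clause, and put
$$
N^-=\{i:L_i^*<0\},\qquad N^+=\{i:U_i^*>0\}.
$$

**DEFINITION 4.2.** For $C\in\mathcal C$, let $G_C(p)=-1$ if $|N^-\setminus C|\ge2$. Otherwise let $G_C(p)$ be $J_p$ applied to the numbers $L_i(p)$, $i\in C$, together with $L_i^*$, $i\in N^-\setminus C$.

For $T\in\mathcal T$, let $H_T(p)=1$ if $|N^+\setminus T|\ge2$. Otherwise let $H_T(p)$ be $J_p$ applied to the numbers $U_i(p)$, $i\in T$, together with $U_i^*$, $i\in N^+\setminus T$.

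**PROPOSITION 4.3.** *Suppose that $a_1,\dots,a_k$ are monotone. Then $e$ is monotone, and*
$$
\begin{aligned}
L_e(p)&=\min_{C\in\mathcal C}G_C(p),& L_e^*&=\min_{C\in\mathcal C}F^-(L_i^*:i\in C\cup N^-),\\
U_e(p)&=\max_{T\in\mathcal T}H_T(p),& U_e^*&=\max_{T\in\mathcal T}F^+(U_i^*:i\in T\cup N^+).
\end{aligned}
$$

PROOF. Represent $a_i$ by $(0,p_i]$ and $e$ by $(0,p]$. Given the $p_i$, the values $x_i$ range independently over the sets $S_i(p_i)$. Put $\lambda_i=\Lambda_{p_i}(x_i)$. Let $w_i$ be the function equal to $\lambda_i$ on $(0,p_i]$ and to $1$ on $(p_i,1]$. By (3.1) and Proposition 2.1,
$$
\Lambda_p(x_e)=\rho:=\frac{\frac1p\int_0^p\prod_iw_i}{\frac1q\int_p^1\prod_iw_i}.\tag{4.1}
$$

*The lower bound.* Since $p_e=p$, some clause $C$ has $p_i\le p$ for all $i\in C$. We show that $x_e\ge G_C(p)$. We may assume $|N^-\setminus C|\le1$.

Delete from (4.1) every $w_i$ with $i\notin C$ and $x_i\ge0$. Such a function is at least $w_i(p)$ on $(0,p]$ and at most $w_i(p)$ on $(p,1]$, so its deletion does not increase the ratio. Let $I$ be the set of remaining indices. An index $i\in I\setminus C$ has $L_i^*\le x_i<0$. It therefore lies in $N^-\setminus C$, and there is at most one such index. The remaining functions are of three kinds.

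1. *$p_i\le p$ and $x_i\ge0$.* Then $w_i=1$ on $(p,1]$. On $(0,p]$ it is non-increasing, with mean $1+p_i(\lambda_i-1)/p=\Lambda_p(x_i)$.
2. *$p_i\le p$ and $x_i<0$.* Then $w_i=1$ on $(p,1]$. On $(0,p]$ we have $w_i\ge\lambda_i\ge\Lambda_p(x_i)$.
3. *$p_i>p$ and $x_i<0$.* This occurs for at most one index. Replace $w_i$ by $w_i/\lambda_i$, which leaves the ratio unchanged. The new function equals $1$ on $(0,p]$. Its mean on $(p,1]$ is $1+t(x_i)/q=1/\Lambda_p(x_i)$.

Only a function of the third kind affects the denominator. In the numerator, use the pointwise bound for the second kind and then Chebyshev's inequality for the first. We obtain
$$
\rho\ge\prod_{i\in I}\Lambda_p(x_i).
$$
For $i\in C$, monotonicity gives $x_i\ge L_i(p_i)\ge L_i(p)$. For $i\in I\setminus C$ we have $x_i\ge L_i^*$. If an index $i\in N^-\setminus C$ was deleted, inserting the factor $\Lambda_p(L_i^*)<1$ can only lower the product. Hence $x_e\ge G_C(p)$.

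*Sharpness.* Fix any clause $C$ and numbers $0<\delta<\varepsilon<q$. Choose
$$
p_i=p\ \ (i\in C),\qquad p_i=1-\varepsilon\ \ (i\in N^-\setminus C),\qquad p_i=1-\delta\ \ (\text{all other }i).
$$
Then $p_e=p$. For small $\varepsilon$, the values $x_i$ with $i\in N^-\setminus C$ can be chosen negative, and tending to $L_i^*$ as $\varepsilon\to0$.

Divide each $w_i$ with $i\notin C$ by $\lambda_i$. For $i\notin C\cup N^-$ we have $x_i\ge0$, so the resulting function lies in $(0,1]$ and equals $1$ outside an interval of length $\delta$. Letting $\delta\to0$ in (4.1), with the other choices fixed, gives
$$
\rho\ \to\ \frac{\prod_{i\in C}\Lambda_p(x_i)}{1+\dfrac\varepsilon q\Bigl(\prod_{i\in N^-\setminus C}\bigl(1+t(x_i)/\varepsilon\bigr)-1\Bigr)}.
$$
The denominator is $1$ if $N^-\setminus C$ is empty, and $1/\Lambda_p(x_n)$ if $N^-\setminus C=\{n\}$. If the set has two or more elements, the denominator tends to infinity as $\varepsilon\to0$. Now let $\varepsilon\to0$, and let $x_i\to L_i(p)$ for $i\in C$. Then $x_e$ approaches $G_C(p)$, which proves the formula for $L_e(p)$.

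*The upper end point.* We have $\bar e=\bigwedge_{T\in\mathcal T}\bigvee_{i\in T}\bar a_i$, and the complements $\bar a_i$ are again nested. At prior $p'$, the infimum of $cf(\bar a_i,u_{a_i})$ is $-U_i(1-p')$, which is non-increasing in $p'$. The argument above therefore applies to $\bar e$ at prior $q$. Changing signs gives the formula for $U_e(p)$.

Monotonicity of $e$ and the starred formulas follow by applying Lemma 4.1 to the functions $G_C$ and $H_T$. ∎

The extremal configuration makes the conditions outside one clause almost certain. This recalls an observation of Wise [7], in a different setting, that taking the minimum amounts to treating the other conjunct as certain.

### 4.4. Summary

The three propositions combine into our main result.

**THEOREM 4.1.** *Let a tree-shaped rule set be given.*

1. *For every $p\in(0,1)$, the values of $CF$ under the regular interpretations with $P(g)=p$ form a non-empty interval with end points $L_g(p)$ and $U_g(p)$. Its values under all regular interpretations form an interval with end points $L_g^*$ and $U_g^*$.*
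2. *These end points are given by the recursion of Propositions 4.1–4.3, starting from $L=U=1$ at the findings.*
3. *If no premise repeats a condition, they can be computed with a number of arithmetic operations and comparisons linear in the size of the rule set. Without this restriction, computing $U_g^*$ is NP-hard.*

PROOF. Part (1) follows from Propositions 3.1 and 3.2. Findings are monotone, so by induction every node is monotone and Propositions 4.1–4.3 apply. This proves part (2).

For part (3), first compute all starred values from the bottom up. At a premise, $L_e^*=-1$ if $|N^-|\ge2$, and otherwise a clause $C$ costs $O(|C|)$ operations. Likewise $U_e^*=1$ if $|N^+|\ge2$. Otherwise $F^+$ depends on $T$ only through $\prod_{i\in T}(1+\min\{0,U_i^*\})$, and is non-decreasing in this product. Since the clauses are disjoint, an optimal $T$ takes from each clause one index with the largest $U_i^*$.

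Next pass arguments down the tree. The goal receives $p$. If a conclusion has received $p'$, the premise and conditions of its rule $R$ receive $r(c_R,p')$. Each node then has to be evaluated at one argument only. By Proposition 4.2, the only unstarred value needed at a premise is that of $L_e$. Each $G_C$ costs $O(|C|)$ operations once $|N^-|$ and $\sum_{i\in N^-}L_i^*$ are known, because a single value outside $C$ can be found by subtraction.

For hardness, take a graph without isolated vertices. Form the rule $b\wedge\bigwedge_{ij\text{ an edge}}(a_i\vee a_j)\to g$ with factor $1/2$. Conclude $b$ from a finding with factor $1/2$, and each $a_i$ from a finding with factor $-1/2$. The recursion gives $U_g^*=1/(2^{\tau+1}+2)$, where $\tau$ is the least size of a vertex cover. Computing $\tau$ is NP-hard [15]. ∎

## 5. THE ERROR OF THE APPROXIMATION FUNCTIONS

### 5.1. Arbitrary Interpretations

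We first consider what happens when (R1) is dropped.

**THEOREM 5.1.** *Let a tree-shaped rule set have at least two rules. For all $p\in(0,1)$ and $y\in[-1,1]$ there is an interpretation satisfying (R2) with $P(g)=p$ and $CF=y$.*

PROOF. Choose priors with $p_g=p$ that satisfy (3.2) strictly. We keep the resulting joint distribution of the hypotheses and redefine the findings. Represent this distribution on the unit interval, so that sets of any small measure can be cut out. The finitely many sets used generate a finite sample space.

Let $\pi\in[0,1]$ be the value of $P(g\mid u)$ that gives $CF=y$. For a finding $f$ with rule $f\to a_f$, let $\pi_f\in(0,1)$ be the value of $P(a_f\mid f)$ required by that rule.

Suppose there are at least two findings. Choose a set $u$ of measure $\varepsilon^2$ with $P(g\mid u)=\pi$. For small $\varepsilon$ there are pairwise disjoint sets $f'$, disjoint from $u$, with
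$$
P(f'\cap a_f)=\varepsilon\pi_f-P(u\cap a_f),\qquad P(f'\cap\bar a_f)=\varepsilon(1-\pi_f)-P(u\cap\bar a_f).
$$
Put $f=u\cup f'$. Then $P(a_f\mid f)=\pi_f$, and the intersection of the findings is $u$.

If there is one finding, the rules form a chain $f\to a_f\to\dots\to g$ with $a_f\ne g$. All entries in (3.3) are positive, so all four combinations of $[a_f]$ and $[g]$ have positive probability. Choose a small set $f$ within which $a_f$ and $g$ are independent, with probabilities $\pi_f$ and $\pi$. ∎

This contains Theorems 4.1 and 5.1 of [2]. The failure occurs for every such rule set and every choice of its factors. Any approximation computed from these data and the prior of the goal has worst-case error at least $1$.

### 5.2. Regular Interpretations

Theorem 4.1 immediately gives the error under (R1) and (R2).

**COROLLARY 5.1.** *For a tree-shaped rule set, the supremum of $|CF-\overline{CF}|$ over the regular interpretations is*
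$$
\max\{U_g^*-\overline{CF},\ \overline{CF}-L_g^*\}.
$$
*The least worst-case error of any number computed from the rules and their factors is $(U_g^*-L_g^*)/2$. If $P(g)=p$ is given, the same holds with $L_g(p)$ and $U_g(p)$.*

**EXAMPLE 5.1.** Take the rules $f_1\to a$, $f_2\to b$, $a\wedge b\to g$ and $f_3\to g$, with factors $0.6$, $0.5$, $0.8$ and $-0.5$. The third rule has end points $0.4$ and $0.8$ at every prior. Hence $L_g^*=-3/8$ and $U_g^*=2/3$. The model gives $\overline{CF}=-1/6$, with worst-case error $5/6$, whereas the least possible worst-case error is $25/48$. For $P(g)=1/2$ the end points are $-1/8$ and $1/2$, so at this prior the computed value is impossible.

**EXAMPLE 5.2.** Take a rule $a_1\wedge a_2\wedge a_3\to g$ with a positive factor and a rule $b_1\wedge b_2\wedge b_3\to g$ with a negative one. Let each of the six conditions be disconfirmed by a finding, however weakly. The model gives $\overline{CF}=0$. Both premises have $L_e(p)=-1$ for every $p$, and so $S_g(p)=(-1,1)$ for every $p$.

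We can now say exactly when the model makes no error.

**THEOREM 5.2.** *For a tree-shaped rule set the following are equivalent.*

1. *$CF=\overline{CF}$ under every regular interpretation.*
2. *$CF$ has the same value under all regular interpretations.*
3. *The rules form a chain $f\to a_1\to\dots\to g$ in which all factors, except possibly the last, are positive.*

PROOF. Under (3), Proposition 4.2 shows that $L_g^*$ and $U_g^*$ both equal the product of the factors, as does $\overline{CF}$. So (3) implies (1), and (1) clearly implies (2).

For the remaining implication we prove the following by induction: if $L_v^*=U_v^*$, then the part of the tree at or below $v$ is a chain as in (3), so that the common value is non-zero. It follows that for a rule or hypothesis $v$, the interval $[L_v^*,U_v^*]$ always contains a number $x$ with $0<|x|<1$.

For a rule, Proposition 4.2 shows that $L_R^*=U_R^*$ only if $L_e^*=U_e^*\ge0$. By induction the part below $e$ is then a chain with a positive value, so all its factors are positive.

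A hypothesis or premise with one child has the end points of that child. Suppose it has two or more children, and choose $x_i$ with $0<|x_i|<1$ in their intervals. The starred formulas are non-decreasing in their inputs. For a premise, this is seen by writing the arguments of $F^-$ as $L_i^*$ for $i\in C$ and $\min\{0,L_i^*\}$ for $i\notin C$, and dually for $F^+$. So $L_v^*\le A$ and $B\le U_v^*$, where $A$ and $B$ are the two formulas evaluated at the $x_i$.

If all $x_i$ are positive, then $A<1=B$. If all are negative, then $A=-1<B$. If the signs are mixed, then $A<0<B$. In every case $L_v^*<U_v^*$. ∎

Although the model is seldom exact, its value often has a definite position in relation to the interval.

**THEOREM 5.3.** *Let a tree-shaped rule set be given, with end points $L_g^*,U_g^*$ under the regular interpretations.*

1. *If no premise contains a disjunction, then $L_g^*\le\overline{CF}\le U_g^*$.*
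2. *If all factors are positive, then $\overline{CF}\le L_g^*$.*

*If both conditions hold, $\overline{CF}$ is therefore the greatest lower bound of $CF$ over the regular interpretations.*

PROOF.

*ad (1).* We use induction on the tree. For a conjunction, Proposition 4.3 gives $L_e^*\le\min_iL_i^*\le\overline{CF}(e)$. If there are two or more conditions and $\overline{CF}(e)>0$, then all $U_i^*$ are positive and $U_e^*=1$. In all cases $\max\{0,\overline{CF}(e)\}\le\max\{0,U_e^*\}$. Proposition 4.2 now gives $L_R^*\le\overline{CF}(R)\le U_R^*$.

By monotonicity of $F^\pm$, it remains to show that the model's combination of co-concluding values lies between $F^-$ and $F^+$ of those values. By symmetry we consider $F^-$ only. With no negative value there is equality, and with two or more we have $F^-=-1$.

With one negative value $-y$, the product on the scale $\mu$ is $m=(1-y)/z$, and $F^-=-y/(m+y)$. If $m\ge1$, the combined value is non-negative. Otherwise it is $m-1$. The inequality $m-1\ge-y/(m+y)$ is equivalent to $m\ge1-y$, which holds because $z\le1$.

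*ad (2).* By induction all $L_v^*$ are positive, and the recursion becomes
$$
L_R^*=c_RL_e^*,\qquad L_h^*=1-\prod_j(1-L_{R_j}^*),\qquad L_e^*=\min_C\Bigl(1-\prod_{i\in C}(1-L_i^*)\Bigr).
$$
This is the recursion for $\overline{CF}$, except that $\max_ix_i$ is replaced by $1-\prod_i(1-x_i)$, which is at least as large. ∎

Example 4.2 of [2] shows that maximum correlation does not make the minimum exact. Theorem 5.3 shows that, together with (R1), it makes the minimum the sharp lower bound for a conjunction of confirmed conditions. Property (R2) cannot be omitted here. If two independent conditions have certainty factors $x,y\in(0,1)$ and their priors tend to $0$, the certainty factor of their conjunction tends to $xy<\min\{x,y\}$.

### 5.3. The Functions $CF'$ and $\overline{CF}$

The MYCIN approximation propagates a pair $(b,d)$ of approximate measures of belief and disbelief, starting from $(1,0)$ at the findings. It sets $CF'=(b-d)/(1-\min\{b,d\})$.

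A conjunction takes the minimum of the $b$'s and the maximum of the $d$'s, and a disjunction does the reverse. A rule multiplies $(\max\{0,c_R\},\max\{0,-c_R\})$ by $\max\{0,CF'(e)\}$. Co-concluding rules are combined by $x+y-xy$ in each component.

Theorem 5.2 of [2] states that $CF'=\overline{CF}$. The propositions supporting it take the inputs of each step to be exact, so that $bd=0$. In an iterated computation this property can be lost, and the identity can then fail.

**EXAMPLE 5.3.** Let $a_1$ be concluded from two findings with factors $0.9$ and $-0.8$, and $a_2$ from one finding with factor $0.5$. Let $a_1\wedge a_2\to g$ have factor $0.8$. Then $\overline{CF}(a_1)=\overline{CF}(a_2)=0.5$, so $\overline{CF}(g)=0.4$. The pair of the premise, however, is $(0.5,0.8)$. This gives $CF'(a_1\wedge a_2)=-0.6$ and $CF'(g)=0$.

**PROPOSITION 5.1.** *In a tree-shaped rule set, suppose that no condition of a premise with two or more conditions is concluded by rules with factors of opposite signs. Then $CF'=\overline{CF}$.*

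PROOF. We use induction on the tree. The two computations agree at a rule if they agree at its premise. For co-concluding rules, $\mu(CF')=(1-d)/(1-b)$ is multiplicative, as is $\mu(\overline{CF})$. By assumption, every pair entering a premise with several conditions has the form $(\max\{0,x\},\max\{0,-x\})$. Conjunction and disjunction preserve this form, and act on $x$ as minimum and maximum. ∎

Consequently our Theorem 5.2, and Theorem 5.3 for positive factors, also hold with $CF'$ in place of $\overline{CF}$. Corollary 5.1 holds for $CF'$ on every tree-shaped rule set.

## 6. CONCLUSION

For tree-shaped rule sets we have determined how far the computed certainty factor can be from its probabilistic definition. Without an independence assumption, two rules already leave the actual value completely free. Under conditional independence and maximum correlation, the actual values fill an interval whose end points follow from a simple recursion. In that setting the model is exact for all interpretations only on chains whose factors before the last are positive. On confirming rule sets without disjunctions it computes the lower end point.

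These are worst-case results, and the end points are often approached only as some priors tend to $0$ or $1$. We have not treated prescribed priors for the intermediate hypotheses, or conditions shared between rules. If (R1) is kept and (R2) is dropped, our interval still consists of possible values, but we have not determined the full range.
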